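# MEAN COST CYCLICAL GAMES WITH FEW ORACLE CALLS

Claude

*Autonomous unpublished manuscript*

We consider the cyclical games of Pisaruk (1999), with $n$ positions and $m$ moves, in which the sets of moves that may be forbidden are known only through a membership oracle. We prove that, for arbitrary real costs, a canonical price function can be found with at most $\lceil 2n^2\ln(m/n)\rceil$ oracle calls if the remaining computation is not charged. The range of its prices is the best possible in the worst case. We also prove that $\Omega(n^2)$ calls are necessary, even for randomized algorithms and costs in $\{0,1\}$. For integral costs, a recently announced algorithm for contractions yields a strongly polynomial method. We make this method use only $O(n^2\log n)$ calls when the outdegrees are $O(\log n)$, or when the sizes of the bases and circuits at each position lie in a known interval of bounded length.

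**1. Introduction.** A cyclical game takes place on a directed graph $G=(V,E)$ with $n$ vertices and $m$ arcs. Loops are allowed, parallel arcs are not, and the set $E(v)$ of arcs with tail $v$ has size $d(v)\ge1$. Every arc has a real *cost* $c(v,w)$. We write $c_{\min}$ and $c_{\max}$ for the extreme costs and put $R=c_{\max}-c_{\min}$.

Every vertex carries a family $\mathcal F(v)$ of *independent* subsets of $E(v)$. This family is closed under taking subsets, contains $\varnothing$, and does not contain $E(v)$. The other subsets of $E(v)$ are *dependent*. Maximal independent sets are *bases*, and minimal dependent sets are *circuits*. These data form a *game network*.

Two players, Short and Long, move a chip forever. When the chip is at $v$, Long forbids an independent set, and Short moves the chip along one of the remaining arcs of $E(v)$. Short pays Long the lower limit of the mean cost of the arcs traversed.

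This model is due to Pisaruk (1999). Karzanov and Lebedev (1993) had treated *threshold networks*, in which $\mathcal F(v)$ consists of all sets of at most a prescribed size. These in turn include the mean payoff games of Ehrenfeucht and Mycielski (1979) and Gurvich et al. (1988).

The graph and the costs are given explicitly. The families $\mathcal F(v)$ are not: one *oracle call* tells, for one vertex $v$ and one set $A\subseteq E(v)$, whether $A\in\mathcal F(v)$. We ask how many calls are needed to solve the game.

It is useful to record what is known beforehand. We suppose that we are given nonnegative integers $k(v)$ and $\Delta(v)$, with $k(v)+\Delta(v)<d(v)$, such that

- every subset of $E(v)$ with at most $k(v)$ arcs is independent;
- every subset of $E(v)$ with more than $k(v)+\Delta(v)$ arcs is dependent.

We call the remaining subsets *open*, and we call $\Delta(v)$ the *gap* at $v$. This is no restriction, since $k(v)=0$, $\Delta(v)=d(v)-1$ is always valid. A threshold network with known thresholds has all gaps zero, and a paving matroid of known rank has gap at most one. Let $V_0=\{v:\Delta(v)>0\}$ and $n_0=|V_0|$.

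**2. The main theorem.** For a *price function* $p:V\to\mathbb R$, put $c_p(v,w)=c(v,w)+p(v)-p(w)$. For a weight function $g$ on $E(v)$, put
$$\operatorname{ext}(v,g)=\max_{A\in\mathcal F(v)}\ \min_{e\in E(v)\setminus A}g(e).$$
Directly from this definition,
$$\operatorname{ext}(v,g)=t\iff \{e:g(e)<t\}\text{ is independent and }\{e:g(e)\le t\}\text{ is dependent}.\tag{1}$$

We call $p$ *canonical* if every arc $(v,w)$ satisfies

(a) $\operatorname{ext}(v,c_p)=\operatorname{ext}(w,c_p)$ when $c_p(v,w)=\operatorname{ext}(v,c_p)$;

(b) $\operatorname{ext}(v,c_p)\le\operatorname{ext}(w,c_p)$ when $c_p(v,w)>\operatorname{ext}(v,c_p)$;

(c) $\operatorname{ext}(v,c_p)\ge\operatorname{ext}(w,c_p)$ when $c_p(v,w)<\operatorname{ext}(v,c_p)$.

For a canonical $p$, the number $\operatorname{ext}(v,c_p)$ is the value of position $v$, and the strategies that are greedy for $c_p$ are optimal (Pisaruk 1999, §2). Pisaruk's main theorem says that, for integral costs, there is a canonical $p$ with $0\le p\le(n-1)(2\|c\|_\infty+1)$ and denominators at most $n$. His algorithm finds it with
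$$O\Big(n^3\|c\|_\infty\,(n+\log\|c\|_\infty)\sum_v d(v)^2\Big)$$
oracle calls. We prove the following.

THEOREM 1. *Every game network with real costs has a canonical price function $p$ such that*

(d) *$0\le p(v)\le(n-1)R$ for all $v$, and, if $c$ is integral, each $p(v)$ is rational with denominator at most $n$.*

*A deterministic algorithm, which may take exponential time, finds such a function and the values of all positions with at most*
$$\Big\lceil 2n_0\sum_{v\in V_0}\ln(\Delta(v)+1)\Big\rceil\ \le\ \big\lceil 2n^2\ln(m/n)\big\rceil$$
*oracle calls.*

The first bound depends only on the positive gaps. Neither the costs nor the size of the rest of the network enter it.

The range in (d) cannot be reduced. Take a path $v_1,\dots,v_n$ with arcs of cost $R$, and add a loop of cost $0$ at $v_n$. By (a), all reduced costs vanish, so $p(v_n)-p(v_1)=(n-1)R$.

The next theorem concerns running time. We call an algorithm *strongly polynomial* if it makes $n^{O(1)}$ arithmetic operations, comparisons, and oracle calls, on numbers of size polynomial in the input size. Put
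$$N=\max_{v\in V}\ \sum_{i=0}^{\Delta(v)}\binom{d(v)}{i}.$$

THEOREM 2. *Let $c$ be integral. Given the contraction algorithm quoted as Fact B in §5, the output of Theorem 1 can be computed deterministically*

(i) *in strongly polynomial time, for every game network;*

(ii) *with at most $4n_0^2\lceil2\log_2(4n_0N)\rceil$ oracle calls (none if $n_0=0$) and $(nN)^{O(1)}$ other operations, on numbers of polynomial size.*

*In particular, if all outdegrees are $O(\log n)$, or if all gaps are $O(1)$, one algorithm is strongly polynomial and makes $O(n^2\log n)$ calls.*

Finally, the dependence on $n$ in Theorem 1 is optimal up to a factor $O(\log n)$.

THEOREM 3. *For every $n\ge16$ there is a graph on $n$ vertices, with costs in $\{0,1\}$, that has the following property. Suppose that a randomized algorithm, for every choice of the families $\mathcal F(v)$, makes at most $Q$ calls and returns a canonical price function with probability at least $1/2$. Then $Q\ge n(n-15)/37$. The same holds for computing the values of all positions.*

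The three theorems are proved in §§4, 5, and 6, after the preparations of §3. We close this section by comparing them with earlier work.

Zwick and Paterson (1996) reduced mean payoff games to discounted games, whose solutions are fixed points of $\ell_\infty$-contractions. Chen et al. (2025) showed how to approximate such a fixed point with few evaluations, by querying points that balance the remaining candidates. For integral costs, their method solves a cyclical game with $O(n\log(n\|c\|_\infty))$ evaluations, each of which consults the oracle at every vertex.

The work closest to Theorem 1 is that of Jha and Chalasani (2026). They evaluate $h$ nested Boolean fixpoints on $n$ states with $O(n^2\log(nh+2))$ queries, by halving a finite list of possible discounted solutions. Section 4 adapts this scheme to cyclical games with real costs. What we add is the restriction of the list to solutions of threshold networks and a lemma that guarantees progress from each single call. Together these give a bound in terms of the gaps alone.

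OpenAI (2026) announced a polynomial-time algorithm for $\ell_\infty$-contractions; see the exposition by Fearnley (2026). For $\lambda$ bits of precision it makes $O(n^{60}\lambda)$ evaluations. Comin (2026) lowers the exponent to $38.5$. Using cost compression and further searches due to Hajiaghayi and Mittal, he also solves explicit mean payoff games in $O(m+n^{58.70})$ operations. Part (i) of Theorem 2 carries this known combination over to the oracle model, and we claim no better time bound for explicit games. Finding a balanced point by convex minimization, as in Lemma 4, is also a device of OpenAI's algorithm.

Part (ii) needs a different idea. We run the contraction algorithm only on model networks, for which it makes no oracle calls, and use the oracle only to correct the models. The correction rule is a form of prediction with specialists (Freund et al. 1997). Dong et al. (2022) save oracle calls in convex optimization by keeping local models in a similar spirit.

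The nearest predecessor of Theorem 3 is the $\Omega(n^2/\log n)$ bound of Parys (2013) for nested fixpoints, in a model where one query returns an answer at every state.

Two questions remain open. We do not know whether the logarithm in Theorem 1 is needed. For arbitrary families on dense graphs, we do not obtain polynomial time and $O(n^2\log n)$ calls from the same algorithm.

**3. Discounted networks.** Fix $0<\epsilon<1$ and put $\beta=1-\epsilon$. For $x\in\mathbb R^V$, let $(Tx)(v)=\operatorname{ext}(v,g)$, where $g(v,w)=c(v,w)+\beta x(w)$. Since ext is a maximum of minima,
$$\|Tx-Ty\|_\infty\le\beta\|x-y\|_\infty .$$
Hence $T$ has a unique fixed point $x^*$, the *discounted solution* of the network.

Define the *slack* of an arc by $s_x(v,w)=c(v,w)+\beta x(w)-x(v)$, and put
$$L(x,v)=\{e\in E(v):s_x(e)<0\},\qquad U(x,v)=\{e\in E(v):s_x(e)\le0\}.$$
These sets do not depend on the families $\mathcal F(v)$. By (1),
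$$x=x^*\iff L(x,v)\text{ is independent and }U(x,v)\text{ is dependent for all }v.\tag{2}$$

LEMMA 1. *If $x(v)-y(v)=\|x-y\|_\infty>0$, then $U(y,v)\subseteq L(x,v)$.*

PROOF. Let $\delta=\|x-y\|_\infty$. Every $e\in E(v)$ satisfies $s_x(e)\le s_y(e)+\beta\delta-\delta<s_y(e)$. □

A *selection* $\pi$ picks one arc from each $E(v)$. Let $e_0,e_1,\dots$ be the walk from $v$ along the selected arcs, and put $x^\pi(v)=\sum_{i\ge0}\beta^ic(e_i)$. Then $x^\pi$ is the only vector for which all selected arcs have slack zero. By (2), every $E(v)$ contains an arc of slack zero at $x^*$. Any selection $\pi$ of such arcs has $x^\pi=x^*$.

Suppose that the walk from $v$ enters a cycle of length $\ell$ after $t$ steps, so that $t+\ell\le n$. Let $\nu_\pi(v)$ be the mean cost of this cycle, and put
$$S_j=\sum_{i<j}\big(c(e_i)-\nu_\pi(v)\big),\qquad b_\pi(v)=\frac1\ell\sum_{j=t}^{t+\ell-1}S_j .$$
The functions $\nu_\pi$ and $b_\pi$ are the usual gain and bias (Blackwell 1962). For every arc, define
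$$r_\pi(v,w)=c(v,w)-\nu_\pi(w)+b_\pi(w)-b_\pi(v).$$
Let $L_\pi(v)$, respectively $U_\pi(v)$, be the set of arcs $(v,w)$ for which the pair
$$\big(\nu_\pi(w)-\nu_\pi(v),\ r_\pi(v,w)\big)\tag{3}$$
is lexicographically negative, respectively nonpositive. We call $\pi$ *optimal* if $L_\pi(v)$ is independent and $U_\pi(v)$ is dependent for all $v$.

LEMMA 2. *If $\epsilon$ is small enough, depending only on $G$ and $c$, then*
$$L_\pi(v)\subseteq L(x^\pi,v)\quad\text{and}\quad U(x^\pi,v)\subseteq U_\pi(v)\qquad\text{for all }\pi\text{ and }v.\tag{4}$$
*For integral $c$, one may take $\epsilon=1/(6n^6(R+1))$. If (4) holds, every selection with $x^\pi=x^*$ is optimal.*

PROOF. We have $S_{j+\ell}=S_j$ for $j\ge t$. So all the $S_j$, and also $b_\pi(v)$, have absolute value at most $(n-1)R$. Summation by parts gives
$$x^\pi(v)-\frac{\nu_\pi(v)}\epsilon-b_\pi(v)=\epsilon\sum_{j\ge0}\beta^j\big(S_{j+1}-b_\pi(v)\big).$$
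In a partial sum of the numbers $S_{j+1}-b_\pi(v)$, complete periods cancel. At most $n$ terms remain, each of absolute value at most $2nR$. A second summation by parts therefore bounds the right-hand side by $2n^2R\epsilon$ in absolute value. Substituting in the definition of the slack, we get
$$s_{x^\pi}(v,w)=\frac{\nu_\pi(w)-\nu_\pi(v)}\epsilon+r_\pi(v,w)+\theta,\qquad|\theta|\le5n^2R\epsilon .$$
So, for small $\epsilon$, the slack has the lexicographic sign of the pair (3) whenever that pair is nonzero. There are finitely many selections and arcs, and (4) follows.

Now let $c$ be integral. Then $\nu_\pi(v)$ is a multiple of $1/\ell$ and $b_\pi(v)$ is a multiple of $1/\ell^2$. In absolute value, a nonzero first entry of (3) is thus at least $n^{-2}$, and a nonzero second entry is at least $n^{-4}$. Also $|r_\pi(v,w)|\le2nR$. The stated $\epsilon$ gives $|\theta|<n^{-4}$ and $n^{-2}/\epsilon>2nR+1$, which suffices.

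The last assertion follows from (2) and (4). □

From now on, $\epsilon$ satisfies (4). For real costs it can be found by trying $1/2,1/4,\dots$, without the oracle.

LEMMA 3. *Given an optimal selection $\pi$, one can compute, in $O(nm)$ operations and without oracle calls, a canonical price function $p$ that satisfies* (d) *and has $\operatorname{ext}(v,c_p)=\nu_\pi(v)$ for all $v$.*

PROOF. Let $\nu_1<\dots<\nu_h$ be the values taken by $\nu_\pi$, and let $V_1,\dots,V_h$ be the corresponding sets of vertices. All the $\nu_i$ lie in $[c_{\min},c_{\max}]$. For the arcs with both ends in $V_i$, consider the system
$$c_p(v,w)\le\nu_i\ \text{ if }(v,w)\in U_\pi(v),\qquad c_p(v,w)\ge\nu_i\ \text{ if }(v,w)\notin L_\pi(v).\tag{5}$$
It is feasible, because $p=-b_\pi$ gives $c_p(v,w)-\nu_i=r_\pi(v,w)$.

Each inequality of (5) has the form $p(u')\le p(u)+a$, with $a=\pm(c(v,w)-\nu_i)$ and hence $|a|\le R$. Represent it by an arc $(u,u')$ of length $a$. By feasibility, the resulting graph has no negative cycle. Let $p_i(u)$ be the least length of a path ending at $u$, the empty path included. Then $p_i$ solves (5), and
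$$-(|V_i|-1)R\le p_i\le0 .$$
If $c$ is integral, the denominator of $p_i(u)$ divides that of $\nu_i$.

Put $n_i=|V_i|+\dots+|V_h|$ and $n_{h+1}=0$. On $V_i$, define $p=p_i+(n_i-1)R$. Then
$$n_{i+1}R\le p(v)\le(n_i-1)R\qquad(v\in V_i),$$
which proves (d). Moreover, $p(v)-p(w)\ge R$ whenever $v\in V_i$, $w\in V_j$, and $i<j$. For arcs between such vertices,
$$c_p(v,w)\ge c_{\max}\ge\nu_j>\nu_i,\qquad c_p(w,v)\le c_{\min}\le\nu_i<\nu_j.\tag{6}$$

Let $v\in V_i$. The arcs from $v$ to classes of smaller index lie in $L_\pi(v)$, and those to classes of larger index lie outside $U_\pi(v)$. So (5) and (6) give
$$\{e\in E(v):c_p(e)<\nu_i\}\subseteq L_\pi(v),\qquad U_\pi(v)\subseteq\{e\in E(v):c_p(e)\le\nu_i\}.$$
As $\pi$ is optimal, (1) yields $\operatorname{ext}(v,c_p)=\nu_i$. Conditions (a)–(c) now follow from (6).

Computing $\nu_\pi$ and $b_\pi$ takes $O(n^2)$ operations, and the shortest paths take $O(nm)$. □

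By Lemmas 2 and 3, it remains to find $x^*$.

**4. An elimination algorithm.** Call $x\in\mathbb R^V$ *admissible* if $x(v)=(Tx)(v)$ for all $v\notin V_0$. By the contraction principle, every vector on $V_0$ has exactly one admissible extension. If $x$ and $y$ are admissible, then $|x(v)-y(v)|\le\beta\|x-y\|_\infty$ outside $V_0$. Therefore
$$\|x-y\|_\infty=\max_{v\in V_0}|x(v)-y(v)|.\tag{7}$$

For a finite set $K$ of vectors, a vertex $v$, and $A\subseteq E(v)$, put
$$K^+(v,A)=\{x\in K:A\subseteq L(x,v)\},\qquad K^-(v,A)=\{x\in K:U(x,v)\subseteq A\}.$$
By (2), the answer "$A$ is dependent" shows that $x^*\notin K^+(v,A)$. The opposite answer shows that $x^*\notin K^-(v,A)$. The next lemma provides a call for which both answers are useful.

LEMMA 4. *Let $K$ be a finite set of at least two admissible vectors. There are $v\in V_0$ and $A\subseteq E(v)$ such that $K^+(v,A)$ and $K^-(v,A)$ each have at least $(|K|-1)/(2n_0)$ elements.*

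PROOF. Choose $z\in\mathbb R^{V_0}$ minimizing the convex function
$$\sum_{x\in K}\ \max_{v\in V_0}|x(v)-z(v)|,$$
and extend $z$ to an admissible vector. Zero is a subgradient at a minimizer. In view of (7), there are thus vectors $g_x\in\mathbb R^{V_0}$, $x\in K$, such that
$$\sum_{x\in K}g_x=0,\qquad\|g_x\|_1\le1,\qquad\sum_{v\in V_0}g_x(v)\big(x(v)-z(v)\big)=\|x-z\|_\infty .$$
Let $x\ne z$. Then $\|g_x\|_1=1$. Wherever $g_x(v)\ne0$, the difference $x(v)-z(v)$ has the sign of $g_x(v)$ and absolute value $\|x-z\|_\infty$.

At most one member of $K$ equals $z$. Hence some $v\in V_0$ has
$$\sum_{x\in K}|g_x(v)|\ge\frac{|K|-1}{n_0}.$$
Let $P=\{x:g_x(v)>0\}$ and $M=\{x:g_x(v)<0\}$. The numbers $g_x(v)$ lie in $[-1,1]$ and add up to zero. So $P$ and $M$ each have at least $(|K|-1)/(2n_0)$ elements. By Lemma 1,
$$U(z,v)\subseteq L(x,v)\ \text{ for }x\in P\setminus\{z\},\qquad U(x,v)\subseteq L(z,v)\ \text{ for }x\in M\setminus\{z\}.$$
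Take $A=L(z,v)$ if $z\in P$, and $A=U(z,v)$ otherwise. In both cases, $P\subseteq K^+(v,A)$ and $M\subseteq K^-(v,A)$. □

> **procedure** *Eliminate*
>
> 0. (*Initialization*) Let $K$ be the set of discounted solutions of all threshold networks on $(G,c)$ whose thresholds satisfy $k(v)\le j(v)\le k(v)+\Delta(v)$.
> 1. (*Main loop*) While $|K|>1$, choose $(v,A)$ as in Lemma 4 and call the oracle. If $A$ is dependent, delete $K^+(v,A)$ from $K$. Otherwise delete $K^-(v,A)$.
> 2. Return the only member of $K$.

FIGURE 1. The elimination algorithm.

PROOF OF THEOREM 1. We use the procedure in Figure 1. Step 0 needs no oracle calls: the solution of each threshold network can be found by testing the vectors $x^\pi$ against (2). The pair $(v,A)$ in Step 1 can be found by exhaustive search. All members of $K$ are admissible, since the threshold networks agree with the given network outside $V_0$.

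We claim that $x^*\in K$ initially. Put
$$j(v)=\max\{k(v),\,|L(x^*,v)|\}.$$
As $L(x^*,v)$ is independent, $j(v)\le k(v)+\Delta(v)$. As $U(x^*,v)$ is dependent and properly contains $L(x^*,v)$, we have
$$|L(x^*,v)|\le j(v)<|U(x^*,v)|.$$
By (2), applied to the network with thresholds $j(v)$, the discounted solution of that network is $x^*$. This proves the claim. The vector $x^*$ is never deleted, so the procedure returns it.

Initially $|K|\le H$, where $H=\prod_v(\Delta(v)+1)$. By Lemma 4, after $t\ge1$ calls we have
$$|K|-1\le\Big(1-\frac1{2n_0}\Big)^t(H-1)<He^{-t/(2n_0)}.$$
So there are at most $\lceil2n_0\ln H\rceil$ calls. Finally, $H\le\prod_vd(v)\le(m/n)^n$. Lemmas 2 and 3 turn $x^*$ into the required price function and values. □

**5. A mean cost game algorithm.** We now prove Theorem 2. We use two results from the literature.

FACT A (Frank and Tardos 1987). *Given $c\in\mathbb Q^m$ and a positive integer $M$, one can compute $\bar c\in\mathbb Z^m$ with $\|\bar c\|_\infty\le2^{4m^3}M^{m(m+2)}$ such that $a\cdot\bar c$ and $a\cdot c$ have the same sign for every $a\in\mathbb Z^m$ with $\|a\|_1<M$. The number of arithmetic operations is polynomial in $m$ and $\log M$, and all numbers have size polynomial in the input size.*

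FACT B (OpenAI 2026; see Fearnley 2026, Theorem 4.1). *Let $f:[0,1]^n\to[0,1]^n$ be an $\ell_\infty$-contraction with a given rational factor $\beta<1$, accessible by evaluation at rational points. Let $\eta>0$ be rational. A deterministic algorithm finds $x$ with $\|f(x)-x\|_\infty\le\eta$. The number of evaluations and the remaining running time are polynomial in $n$ and the sizes of $\beta$ and $\eta$.*

Fact B comes from recent preprints. It is used only for Theorem 2(i) and for the time bound of Theorem 2(ii).

LEMMA 5. *Let $c$ be integral and $\epsilon=1/(6n^6(R+1))$. Then $x^*$ can be computed exactly with a number of bit operations and oracle calls polynomial in $n$ and $\log(\|c\|_\infty+2)$.*

PROOF. By (1), $T$ can be evaluated by sorting and at most $m$ oracle calls. It maps the cube $\|x\|_\infty\le(\|c\|_\infty+1)/\epsilon$ into itself, so Fact B applies after rescaling.

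The vector $x^*=x^\pi$ is the unique solution of the equations saying that the selected arcs have slack zero. Multiplied by $1/\epsilon$, these equations are integral, and each row of their matrix has $\ell_1$-norm at most $2/\epsilon$. So the coordinates of $x^*$ have denominators at most $D=(2/\epsilon)^n$.

Compute $x$ with $\|Tx-x\|_\infty\le\epsilon/(4D^2)$. Then $\|x-x^*\|_\infty\le1/(4D^2)$, and continued fractions recover $x^*$. □

To save calls, we apply Lemma 5 to a *model network*, which has the same graph and costs but families chosen by us. For each vertex $v$ and each open set $B\subseteq E(v)$, we keep two nonnegative integer weights $\alpha_v(B)$ and $\gamma_v(B)$. They measure the support for the guesses $B=L(x^*,v)$ and $B=U(x^*,v)$, respectively.

In the model, a set that is not open has its true, known status. An open set $A$ is declared independent if and only if
$$\sum_{B\supseteq A}\alpha_v(B)\ \ge\ \sum_{B\subseteq A}\gamma_v(B),\tag{8}$$
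where both sums run over open sets. If $A$ is replaced by an open subset, the left side does not decrease and the right side does not increase. So the model is a game network.

> **procedure** *Learn*
>
> 0. (*Initialization*) Set all weights to zero.
> 1. (*Main loop*) Repeat the following round.
>
>    1.1. Compute the discounted solution $x$ of the model network.
>
>    1.2. For each $v\in V_0$, call the oracle on $L(x,v)$ and on $U(x,v)$. If all the former sets are independent and all the latter are dependent, return $x$.
>
>    1.3. For each $v\in V_0$ such that $A=U(x,v)$ is independent, set $\alpha_v(B):=2\alpha_v(B)+1$ for all open $B\supseteq A$, and $\gamma_v(B):=0$ for all open $B\subseteq A$.
>
>    1.4. For each $v\in V_0$ such that $A=L(x,v)$ is dependent, set $\gamma_v(B):=2\gamma_v(B)+1$ for all open $B\subseteq A$, and $\alpha_v(B):=0$ for all open $B\supseteq A$.

FIGURE 2. The learning algorithm.

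LEMMA 6. *Let $n_0\ge1$. The procedure in Figure 2 returns $x^*$ after at most $2n_0\lceil2\log_2(4n_0N)\rceil$ rounds.*

PROOF. The model is exact outside $V_0$. By (2), the procedure therefore stops exactly when $x=x^*$.

First we bound the weights from above. In Steps 1.3 and 1.4, the model and the oracle disagree about $A$, so $A$ is open. It thus has at most $N$ open supersets and at most $N$ open subsets. Since $L(x,v)\subseteq U(x,v)$, at most one of the two steps applies to a given vertex in a given round.

In Step 1.3, the set $A$ is dependent in the model, so (8) fails. The weight added by doubling is then less than the weight erased. In Step 1.4, (8) holds, and the weight added by doubling is at most the weight erased. In either case, the total weight at $v$ grows by at most $N$. Hence
$$\text{after $t$ rounds, every weight is at most }tN.\tag{9}$$

Next we show that some weight grows quickly. Call $\alpha_v(L(x^*,v))$ and $\gamma_v(U(x^*,v))$ the *true weights*, whenever the sets in question are open. There are at most $2n_0$ true weights. None of them is ever erased, because $\alpha_v$ is erased only on dependent sets and $\gamma_v$ only on independent sets.

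Consider a round with $x\ne x^*$, and let $v$ attain $\|x-x^*\|_\infty$.

Suppose that $x^*(v)>x(v)$. By Lemma 1, $U(x,v)\subseteq L(x^*,v)$. So $U(x,v)$ is independent, although it is dependent in the model. It is therefore open, $v\in V_0$, and Step 1.3 applies. The set $L(x^*,v)$ is open too, since it is independent and contains an open set. Its true weight $a$ becomes $2a+1$.

Suppose that $x^*(v)<x(v)$. Then $U(x^*,v)\subseteq L(x,v)$. So $L(x,v)$ is dependent and open, and Step 1.4 applies. The set $U(x^*,v)$ is open, since it is dependent and lies in an open set. Again a true weight $a$ becomes $2a+1$.

Let $j=\lceil2\log_2(4n_0N)\rceil$. If the procedure did not stop in its first $2n_0j$ rounds, some true weight would reach $2^j-1$. By (9), we would have $2^j\le2n_0jN+1$. But $j\ge4$, so $2^{j/2}\ge j$. Together with $2^{j/2}\ge4n_0N$, this gives $2^j\ge4n_0jN$, a contradiction. □

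PROOF OF THEOREM 2. Fix a selection $\pi$, and regard the two entries of (3) as linear forms in $c$. The coefficient vector of $\nu_\pi(v)$ has $\ell_1$-norm $1$, and that of $b_\pi(v)$ has norm at most $2(n-1)$. So both entries have norm at most $4n$. Their coefficients become integers after multiplication by $(\ell\ell')^2\le n^4$, where $\ell$ and $\ell'$ are the lengths of the cycles reached from $v$ and $w$.

Apply Fact A with $M=4n^5+1$. The costs $c$ and $\bar c$ then define the same sets $L_\pi(v)$ and $U_\pi(v)$ for every $\pi$. So they have the same optimal selections, and the entries of $\bar c$ have $n^{O(1)}$ bits.

It now suffices to compute the discounted solution for $\bar c$, with the value of $\epsilon$ that Lemma 2 gives for $\bar c$. That lemma supplies an optimal selection. Lemma 3, applied with the original costs, supplies the price function and the values.

For (i), compute the discounted solution by Lemma 5.

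For (ii), use *Learn*, and carry out Step 1.1 by Lemma 5. If $n_0=0$, the first round returns $x^*$ without calls. Otherwise each round makes $2n_0$ calls, and Lemma 6 gives the stated total. We store only the nonzero weights. By (9), after $t$ rounds they are at most $tN$, and each round creates at most $N$ of them per vertex. So the test (8), and with it the whole computation, takes $(nN)^{O(1)}$ operations.

The last assertion of the theorem follows from
$$\sum_{i\le\Delta}\binom di\le\min\{2^d,(d+1)^\Delta\}.\qquad\square$$

**6. A lower bound.** We hide a sequence of positions, each of which can be recognized only by a call that contains all of its predecessors.

PROOF OF THEOREM 3. One vertex $s_0$ has a loop of cost $0$ as its only leaving arc. Every other vertex $v$ has an arc of cost $1$ to every vertex, and we identify $E(v)$ with $V$.

Let $q=\lfloor n/5\rfloor-1$. Choose distinct vertices $s_1,\dots,s_q\ne s_0$ uniformly at random, and put $S=\{s_0,\dots,s_q\}$. For $v\ne s_0$, declare $A\subseteq V$ dependent if and only if

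- $|A|>q+1$, or
- $v=s_i$ for some $i\ge1$ and $A\supseteq\{s_0,\dots,s_{i-1}\}$.

This defines a game network. From $s_i$ with $i\ge1$, Short can always move to a vertex $s_j$ with $j<i$. So the positions in $S$ have value $0$. At every other position Long can forbid $S$, so those positions have value $1$.

Let $p$ be canonical, $v\notin S$, and $w\in S$. By (a) and (b), $c_p(v,w)<1$, that is, $p(v)<p(w)$. Thus $S$ consists of the $q+1$ vertices of highest price. Either kind of output therefore determines $S$. By averaging over the random choices of the algorithm, it suffices to consider a deterministic algorithm that makes exactly $Q$ calls and outputs a set of $q+1$ vertices, equal to $S$ with probability at least $1/2$.

Keep a counter $j$, initially $0$. A call $(v,A)$ is a *hit* if
$$|A|\le q+1,\qquad v=s_i\text{ for some }i>j,\qquad A\supseteq\{s_0,\dots,s_{i-1}\}.$$
After a hit, set $j:=i$. A hit is answered "dependent". The answer to a call that is known not to be a hit is determined by $s_1,\dots,s_j$. Let $a_t$ be the increase of $j$ at the $t$th call, and call $(a_1,\dots,a_Q)$ the *pattern* of the run.

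Fix a pattern with $r$ positive entries. Among the runs with this pattern, the $t$th call is a function of $s_1,\dots,s_j$, where $j=a_1+\dots+a_{t-1}$. The output is likewise a function of the first $a_1+\dots+a_Q$ terms. For the pattern to occur and the output to be correct, the following conditions are necessary:

- if $a_t>0$ and the $t$th call is $(v,A)$, then $|A|\le q+1$, the vertices $s_{j+1},\dots,s_{j+a_t-1}$ lie in $A$, and $s_{j+a_t}=v$;
- all terms after the last hit lie in the output set.

So every $s_i$ must lie in a set determined by the pattern and by $s_1,\dots,s_{i-1}$. This set has at most one element for $r$ of the indices, and at most $q+1\le n/5$ elements for the others. Given its predecessors, $s_i$ is uniform on $n-i\ge4n/5$ vertices. The probability that the pattern occurs and the output is correct is therefore at most
$$\Big(\frac5{4n}\Big)^r\Big(\frac14\Big)^{q-r}=4^{-q}\Big(\frac5n\Big)^r .$$

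There are $\binom Qr\binom qr\le2^q\binom Qr$ patterns with $r$ positive entries and sum at most $q$. Summing over $r$, we obtain
$$\frac12\le2^{-q}\Big(1+\frac5n\Big)^Q\le2^{-q}e^{5Q/n}.$$
Since $q-1\ge n/5-3$, it follows that
$$Q\ge\frac{\ln2}{25}\,n(n-15)\ge\frac{n(n-15)}{37}.\qquad\square$$

**References**

Blackwell, D. 1962. Discrete dynamic programming. *Ann. Math. Statist.* **33** 719–726.

Chen, X., Y. Li, M. Yannakakis. 2025. Computing a fixed point of contraction maps in polynomial queries. *J. ACM* **72**. Preliminary version in *Proc. 56th ACM STOC*, 2024.

Comin, C. 2026. Explicit strongly polynomial bounds for mean-payoff and parity games. Preprint, arXiv:2612.09645.

Dong, S., H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. 2022. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. *Adv. Neural Inform. Processing Systems* **35**.

Ehrenfeucht, A., J. Mycielski. 1979. Positional strategies for mean payoff games. *Internat. J. Game Theory* **8** 109–113.

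Fearnley, J. 2026. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. Preprint, arXiv:2612.02217.

Frank, A., É. Tardos. 1987. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* **7** 49–65.

Freund, Y., R. E. Schapire, Y. Singer, M. K. Warmuth. 1997. Using and combining predictors that specialize. *Proc. 29th ACM STOC* 334–343.

Gurvich, V. A., A. V. Karzanov, L. G. Khachiyan. 1988. Cyclic games and an algorithm to find minimax cycle means in directed graphs. *USSR Comput. Math. Math. Phys.* **28** 85–91.

Jha, S., P. Chalasani. 2026. Polynomially many queries suffice for black-box nested fixpoint evaluation. Preprint, arXiv:2612.42286.

Karzanov, A. V., V. N. Lebedev. 1993. Cyclical games with prohibitions. *Math. Programming* **60** 277–293.

OpenAI. 2026. Preprint on strongly polynomial linear programming, §6. Cited as presented in Fearnley (2026).

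Parys, P. 2013. Some results on complexity of $\mu$-calculus evaluation in the black-box model. *RAIRO Theor. Inform. Appl.* **47** 97–109.

Pisaruk, N. N. 1999. Mean cost cyclical games. *Math. Oper. Res.* **24** 817–828.

Zwick, U., M. Paterson. 1996. The complexity of mean payoff games on graphs. *Theoret. Comput. Sci.* **158** 343–359.
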